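# EQUAL FIXED CHARGES AND THE HARDNESS OF FINDING SPARSE SPANNERS

Claude

*Autonomous unpublished manuscript*

### SUMMARY

When all routes of a symmetric shipping network carry the same fixed charge, a good plan is a spanner: a sparse subnetwork that nearly preserves distances. Every graph on $N$ vertices has a spanner of stretch $g\le\log N$ with $N^{1+O(1/g)}$ edges. We show that no efficient algorithm can improve on this, apart from the constant in the exponent, even for an unweighted undirected graph known to have a spanner of constant stretch with $2N$ edges.

The result holds for $(\log N)^{\varepsilon}\le g\le c\log N$ if NP has no randomized quasi-polynomial algorithms. It holds for $g=\lceil(\log N)^\gamma\rceil$, $0<\gamma<1$, if NP $\not\subseteq$ BPP. Under the same conditions it determines, up to constants, the attainable trade-off between fixed charges and shipping costs.

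## STATEMENT OF PROBLEM

Hirsch and Dantzig [Ref. 1] showed that a non-degenerate fixed charge problem with equal charges reduces to a linear program. They observed that this has no easy counterpart when several variables share a charge, and their example was transshipment.

In that problem there are $N$ cities, and $b_{ij}$ units of cargo must go from $i$ to $j$, possibly through other cities. Sending a total of $u>0$ units along the direct route $(i,j)$ costs $\alpha_{ij}u+\beta_{ij}$. We ask what equal charges do accomplish here. Suppose that, for all $i\ne j$,

$$\beta_{ij}=\beta>0,\qquad \alpha_{ij}=\alpha_{ji}>0,\qquad b_{ij}>0. \tag{1}$$

If a plan $x$ opens $\nu(x)$ routes and has linear shipping cost $S(x)$, its total cost is

$$\beta\,\nu(x)+S(x). \tag{2}$$

Thus one wants few routes, and short paths along them.

The underlying question concerns graphs. Let $G$ be unweighted and undirected. A subgraph $H$ *spans an edge within $g$* if it joins the ends of that edge by a path of at most $g$ edges. If this holds for every edge of $G$, then $H$ is a *$g$-spanner*, or a spanner of *stretch* $g$ [Ref. 2].

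A greedy algorithm always finds a $(2j-1)$-spanner with at most $2N^{1+1/j}$ edges. For weighted graphs it likewise preserves all distances within the factor $2j-1$ [Ref. 3]. Mansour and Peleg applied spanners to network design with installation costs [Ref. 4].

This guarantee takes no account of the particular graph. If $G$ has a spanner that is both very sparse and of small stretch, one might hope to find one nearly as sparse by accepting a much larger stretch. For stretch 2 the minimum size can in fact be approximated within $O(\log N)$ [Ref. 5].

Hardness results for spanners and their variants were given by Kortsarz and by Elkin and Peleg [Ref. 6 and 7]. The strongest we know for the unweighted undirected problem is due to Dinitz, Kortsarz and Raz [Ref. 8]. It says that for $g\ge3$ the sparsest $g$-spanner cannot be approximated within $2^{(\log N)^{1-\varepsilon}/g}$, unless NP has randomized quasi-polynomial algorithms. There the algorithm and the optimum are held to the same stretch.

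We raise the factor to $N^{\Omega(1/g)}$, while holding the optimum to constant stretch and allowing the algorithm stretch $g$. Logarithms are to base 2. Consider two cases for a connected graph $G$ on $N$ vertices:

**(A)** $G$ has a $t$-spanner with at most $2N$ edges.

**(B)** Every subgraph with at most $N^{1+c/g}$ edges leaves at least half the edges of $G$ unspanned within $g$.

**Theorem 1.**

(i) *There are absolute constants $t$ and $c>0$ with the following property. Let $\varepsilon>0$, and let $g=g(N)$ be an integer function, computable in time polynomial in $N$, such that $(\log N)^\varepsilon\le g\le c\log N$ for large $N$. Then no polynomial-time algorithm distinguishes (A) from (B), unless NP has randomized algorithms running in time $2^{(\log n)^{O(1)}}$.*

(ii) *Let $0<\gamma<1$ and $g=\lceil(\log N)^\gamma\rceil$. There are constants $t$ and $c>0$, depending on $\gamma$, for which no polynomial-time algorithm distinguishes (A) from (B), unless* NP $\subseteq$ BPP.

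In particular, in these ranges and under these assumptions, the best approximation ratio for the sparsest $g$-spanner is $N^{\Theta(1/g)}$, up to a constant factor. We return to the cost (2) in Theorem 3.

## REDUCTION FROM CONSTRAINT SYSTEMS

A *$q$-ary system* consists of variables over a finite alphabet and a list $U$ of tests. Each test reads $q$ distinct variables and accepts certain $q$-tuples of symbols. Every variable is read by some test. The *value* of the system is the largest fraction of the tests that one assignment satisfies.

We use two published results about a 3SAT formula of size $n$. In both, a satisfiable formula yields a system of value 1.

* **The PCP theorem with parallel repetition** [Ref. 9 and 10]. There is an absolute integer $a_0$ such that, for every $j\ge1$, one can construct in time $n^{O(j)}$ a 2-ary system with at most $n^{a_0j}$ tests and at most $2^{a_0j}$ symbols. Its value is at most $2^{-j}$ if the formula is unsatisfiable.

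* **The theorem of Dinur, Fischer, Kindler, Raz and Safra** [Ref. 11]. For each $0<\theta<1$ there is a constant $q$ such that one can construct in polynomial time a $q$-ary system with $Q$ symbols, where $\log Q=\Theta((\log n)^\theta)$. Its value is at most $2/Q$ if the formula is unsatisfiable.

**Theorem 2.** *Fix integers $q\ge2$ and $a\ge3$. There are constants $t,C$ and a randomized algorithm as follows. The input consists of integers $\ell\ge400q$ and $g\ge1$, a $q$-ary system with at most $\ell^a$ symbols, and an integer*

$$N\ge(|U|\,\ell^g)^C. \tag{3}$$

*In time polynomial in $N$, the algorithm produces a connected graph on $N$ vertices.*

*If the system has value 1, the graph has a $t$-spanner with at most $2N$ edges.*

*If the value is at most $\ell^{-5q}$, then with probability at least $0.9$ every subgraph with at most $\ell N/4000$ edges leaves at least half the edges unspanned within $g$.*

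**Proof of Theorem 1 from Theorem 2.** For (i), let $\ell$ be a power of 2. Use the first result with $j=10\log\ell$, and take $q=2$ and $a=10a_0$. Condition (3) then follows from $N\ge\ell^{C_1(g+\log n)}$, where $C_1\geq 1$ is absolute.

Put $c=1/(28C_1)$ and $N=2^{\lceil(\log n)^{1/\varepsilon}\rceil}$, so that $g\ge\log n$. Let $\ell$ be the largest power of 2 not exceeding $N^{1/(2C_1g)}$. Then (3) holds. Since $N^{c/g}\ge2$,

$$\ell\ge\tfrac12\,(N^{c/g})^{14}\ge4096\,N^{c/g}.$$

A satisfiable formula therefore gives (A), and an unsatisfiable one gives (B) with probability at least $0.9$. The reduction takes quasi-polynomial time.

For (ii), use the second result with $\theta=1-\gamma$. Put $\ell=\lfloor(Q/2)^{1/(5q)}\rfloor$ and $a=6q$, so that $Q\le \ell^a$ and $\ell\ge400q$ for large $n$. If $N=n^d$, the logarithm of the right side of (3) is $O((1+d^\gamma)\log n)$. Hence (3) holds for a large constant $d$. Finally, $\log\ell=\Theta((\log N)/g)$ and this tends to infinity, so $\ell/4000\ge N^{c/g}$ for some $c>0$. ∎

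The idea of the proof of Theorem 2 is as follows. Each value of each variable is represented by a large class of edges. Every such edge is also assigned a test, and it lies on one short polygon for each answer that the test accepts. The polygon passes through several random edges from each class named in the answer. The edges representing a satisfying assignment therefore span all the others.

In the unsatisfiable case we must allow for detours, since a spanned edge can help to span further edges. We show that this process soon stops.

One difficulty remains. The auxiliary edges that hold the polygons together far outnumber the edges we wish to count. We overlay many copies of the graph so that they share their auxiliary edges, while a short path gains nothing by passing from one copy to another.

The use of random choices to destroy short cycles in such a reduction comes from Andrews [Ref. 12] and from [Ref. 8]. The overlay draws on the cancellation rule for graph products of groups [Ref. 13]. Its maps are randomized analogues of the matrices used to represent such groups [Ref. 14].

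## A CLOSURE PROBLEM

By adding symbols that no test accepts, assume that the alphabet has exactly $Q=\ell^a$ symbols. Put

$$h=2a(q+3)+2,\qquad k=qh,\qquad \Delta=kQ^{q+1},$$

$$\rho=g+4,\qquad J=10^4(8\Delta)^{2\rho+2},\qquad W=q|U|^2J. \tag{4}$$

Let $d_v$ be the number of tests that read the variable $v$. For every $v$ and every symbol $\sigma$, create a *class* $E(v,\sigma)$ of $d_v|U|J$ elements. The union $E$ of the classes has $QW$ elements. Assign a test to each element so that, within each class, all tests are assigned equally often.

Suppose that the test of $e$ reads $v_1,\dots,v_q$. For each accepted answer $(\sigma_1,\dots,\sigma_q)$, create a *circuit* with $k+1$ cyclically ordered positions. One position holds $e$, the *owner* of the circuit. The other $k$ positions are *slots*, and for each $i$ exactly $h$ of them are aimed at the class $E(v_i,\sigma_i)$.

There are at most $Q^{q+1}W$ circuits. The number of slots aimed at a class $\kappa=E(v,\sigma)$ is at most

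$$d_v\cdot\frac{QW}{|U|}\cdot Q^q\,h=\Delta|\kappa|.$$

Give every element $2\Delta$ ports. Independently for each class, choose a uniformly random injection from the slots aimed at it to the ports of its elements. Each slot holds the element whose port it receives.

At least half the ports of every class remain free. Hence, for distinct slots aimed at classes $\kappa_1,\dots,\kappa_j$, and for any sets $A_i\subseteq\kappa_i$,

$$\Pr[\text{slot } i\text{ holds an element of }A_i\text{ for every }i]\le\prod_{i=1}^j\frac{2|A_i|}{|\kappa_i|}. \tag{5}$$

Call $P\subseteq E$ *closed* if no circuit has exactly one position whose element lies outside $P$.

**Lemma 1.** *If the system has value 1, there is a set $B$ of $W$ elements such that every element owns a circuit whose slots all hold elements of $B$. If the value is at most $\ell^{-5q}$, then with probability at least $0.99$ every set of at most $\ell W$ elements is contained in a closed set of at most $|E|/100$ elements.*

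**Proof.** For the first assertion, let $B$ be the union of the classes selected by a satisfying assignment.

For the second, consider any $A\subseteq E$ with $|A|\le2\ell W$. Call a class *full* if $A$ contains more than a fraction $1/\ell$ of it. Call a test *passed* if it accepts an answer whose $q$ classes are all full. These notions do not depend on the random injections.

We first bound the number of passed tests. The full classes contain at most $2\ell^2W$ elements. If $n_v$ is the number of full classes of $v$, it follows that

$$\sum_v d_vn_v\le2q\ell^2|U|.$$

Thus, for all but a fraction $1/(2\ell)$ of the tests, the numbers $n_v$ of the variables read have sum at most $4q\ell^3$. Their product is then at most $(4\ell^3)^q\le\ell^{4q}$.

Give each variable, independently, the symbol of a random full class, if it has one. Each passed test obeying the preceding bound is satisfied with probability at least $\ell^{-4q}$. The fraction of passed tests is therefore at most

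$$\frac1{2\ell}+\ell^{4q}\ell^{-5q}\le\frac1\ell. \tag{6}$$

Let $A^+$ consist of $A$ and all elements whose tests are passed. Let $P(A)$ consist of $A^+$ and all full classes. Both sets increase with $A$. Since $Q\ge\ell^3$,

$$|P(A)|\le2\ell W+\frac{|E|}{\ell}+2\ell^2W\le\frac{4|E|}{\ell}\le\frac{|E|}{100}. \tag{7}$$

Call a class *thin* if $A$ contains at most a fraction $2/\ell$ of it. By (6), $A^+$ contains at most a fraction $3/\ell$ of a thin class. Call a circuit *accidental* for $A$ if, for some thin class, it has $h$ slots aimed at that class and all of them hold elements of $A^+$.

There are at most $Q^{2\ell W}$ choices of $A$. The number of ways to choose $\ell W$ circuits, together with one of the $q$ classes of each, is at most

$$(3qQ^{q+1}/\ell)^{\ell W}\le Q^{(q+1)\ell W}.$$

By (5), and since $6/\ell\le\ell^{-1/2}$, the probability that some $A$ has $\ell W$ accidental circuits is at most

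$$\left(Q^{q+3}\ell^{-h/2}\right)^{\ell W}=\ell^{-\ell W}<0.01.$$

Assume that no $A$ has so many.

Start with any set $A$ of at most $\ell W$ elements. While $P(A)$ is not closed, choose a circuit with exactly one position outside $P(A)$, and add the element in that position to $A$. No circuit is chosen twice.

When a circuit is chosen, one of its $q$ classes is not full. Otherwise its slots would all lie in $P(A)$, and so would its owner, whose test would be passed. No element is ever added to a full class. Hence this class $\kappa$ never acquires more than $|\kappa|/\ell+1\le2|\kappa|/\ell$ elements of $A$, and it stays thin. After the addition, the $h$ slots aimed at $\kappa$ all hold elements of $A^+$. The chosen circuit is therefore accidental from then on.

It follows that the process stops in fewer than $\ell W$ steps. The final set $P(A)$ is closed and satisfies (7). ∎

## REALIZATION BY POLYGONS

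We now define a graph $G_0$. Each element $e$ gives two vertices $e^-,e^+$, called *junctions*, joined by a *main edge* that we also denote by $e$.

For every circuit $(e_0,\dots,e_k)$ and every $i$ modulo $k+1$, join $e_i^+$ to $e_{i+1}^-$ by a *link*. This is a path of three *auxiliary edges* through two new vertices. Each circuit thus becomes a closed walk of length $4(k+1)$, its *polygon*.

All degrees in $G_0$ are at most $4\Delta$. Its vertices and auxiliary edges together number at most

$$2QW+5(k+1)Q^{q+1}W\le12\Delta W. \tag{8}$$

Let $\Gamma$ be the multigraph on $E$ with one edge for each slot, joining the owner of the circuit to the element held in the slot. Call $e$ *clean* if the elements within distance $\rho$ of $e$ induce a tree in $\Gamma$. Loops and parallel edges count as cycles.

**Lemma 2.**

(i) *With probability at least $0.99$, at most one per cent of the elements fail to be clean.*

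(ii) *Let $e$ be clean and $P$ closed. Suppose that a walk in $G_0$ joins $e^-$ to $e^+$, stays within distance $g+2$ of $e^-$, and uses only auxiliary edges and main edges in $P$. Then $e\in P$.*

**Proof.** (i) Suppose that $e$ is not clean. A breadth-first tree and one further edge then give a walk $e=e_0,\dots,e_j$ in $\Gamma$ that uses distinct slots, with $j\le2\rho+1$ and $e_j\in\{e_0,\dots,e_{j-1}\}$.

For elements $x,y$, let $p(x,y)$ be the sum of $2/|\kappa|$ over all slots that could join $x$ and $y$, where $\kappa$ is the class at which the slot is aimed. An element owns at most $\Delta$ slots, and at most $\Delta|\kappa|$ slots are aimed at $\kappa$. Every class has at least $J$ elements. Hence

$$\sum_y p(x,y)\le4\Delta,\qquad p(x,y)\le4\Delta/J.$$

By (5), the probability that such a walk exists is at most

$$\sum_{j\le2\rho+1}\frac{j(4\Delta)^j}{J}\le\frac{(8\Delta)^{2\rho+2}}J=10^{-4}.$$

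Markov's inequality gives (i).

(ii) Take the elements within distance $\rho$ of $e$ in $\Gamma$, and the circuits all of whose members are among them. Form their bipartite incidence graph, with one edge for each position. This graph is a forest, because contracting each circuit into its owner gives a subgraph of a tree. Let $\mathcal T$ be the component containing $e$, rooted at $e$.

We may take the given walk to be a simple path, so that it consists of main edges and whole links. Two members of a circuit are at distance at most 2 in $\Gamma$, whereas a link has length 3. So every junction on the path belongs to an element within distance $g+2$ of $e$ in $\Gamma$. Any circuit containing such an element has all its members within distance $\rho$. As the path is connected, all its elements and circuits belong to $\mathcal T$.

Suppose that $e\notin P$. Mark $e$, and proceed away from the root. Whenever the parent of a circuit is marked, mark one other member of that circuit lying outside $P$. Such a member exists because $P$ is closed. Every circuit of $\mathcal T$ then has zero or two marked members, and no marked element lies in $P$.

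Give $e^-$ and $e^+$ different colors from a set of two. Extend the coloring around the polygons of $\mathcal T$, in order of distance from the root, changing color exactly along marked main edges. This is consistent, because each polygon has an even number of marked edges and meets the part already colored only in its parent edge.

The given path uses no marked edge, yet its ends have different colors. This contradiction proves (ii). ∎

## SHARING THE AUXILIARY EDGES

Let $M$ be the power of 2 with $12\Delta\le M<24\Delta$. Let $F$ be the smallest field of characteristic 2 such that

$$|F|>12\Delta W+10^4(2g+2)^3(4\Delta)^gM^{2g+2}, \tag{9}$$

and put $D=|F|^{10}$. In this section $G_0$ is fixed.

**Lemma 3.** *One can construct, in randomized time polynomial in $D$, a graph $G_1$ that is the union of $D$ embedded copies $\iota_w(G_0)$, $w\in F^{10}$, with the following properties.*

(i) *Each vertex and each auxiliary edge of $G_0$ has at most $D/M$ distinct images. The images $\iota_w(e)$ of the main edges are all distinct.*

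(ii) *Each pair $(e,w)$ is, with probability at least $1-10^{-4}$, faithful in the following sense. Given any walk of length at most $g$ in $G_1$ from $\iota_w(e^-)$ to $\iota_w(e^+)$, there is a walk in $G_0$ from $e^-$ to $e^+$ that stays within distance $g+2$ of $e^-$ and uses a main edge $e'$ only if the given walk uses $\iota_w(e')$.*

**Proof.** Divide the auxiliary edges into *pieces*. The piece of a junction is the star formed by that junction and its auxiliary edges. The middle edge of each link, with its two ends, is also a piece. Every vertex lies in one or two pieces, and every piece is connected and has diameter at most 2. Say that two pieces *touch* if they share a vertex; in particular, each piece touches itself.

Give the pieces $X$ distinct labels $\tau_X\in F$, and define a matrix $\mu$ as follows. If $X,Y$ are both stars or both middle edges, put $\mu(X,Y)=\tau_X-\tau_Y$. If $X$ is a star and $Y$ is the middle edge between the stars $X'$ and $X''$, put

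$$\mu(X,Y)=\mu(Y,X)=(\tau_X-\tau_{X'})(\tau_X-\tau_{X''}).$$

Then $\mu(X,Y)=0$ exactly when $X$ and $Y$ touch. The four blocks of $\mu$ have ranks at most $2,2,3,3$, so $\mu$ has rank at most 10. We can therefore compute vectors $\eta_Y\in F^{10}$ and linear forms $\varphi_X$ on $F^{10}$ such that

$$\varphi_X(\eta_Y)=\mu(X,Y). \tag{10}$$

Each piece fails to touch some star, so no $\eta_Y$ is zero.

Let $\Omega$ be an additive subgroup of $F$ of order $M$. Choose independent, uniformly random functions $f_X:F\to F\setminus\{0\}$. For $\lambda\in\Omega$ and $w\in F^{10}$, define

$$T_X^\lambda(w)=w+\lambda\,f_X(\varphi_X(w))\,\eta_X. \tag{11}$$

If $X$ and $Y$ touch, then by (10) the maps of each preserve the form of the other. Their maps therefore commute. In the same way $T_X^\lambda T_X^{\lambda'}=T_X^{\lambda+\lambda'}$. Thus each piece gives an action of $\Omega$ on $F^{10}$, and all its orbits have size $M$.

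For a vertex $z$ of $G_0$, let $\iota_w(z)$ be the pair consisting of $z$ and the orbit of $w$ under the maps of the pieces containing $z$. These pairs are the vertices of $G_1$. Its edges are the pairs $\iota_w(z)\iota_w(z')$ with $zz'$ an edge of $G_0$, repetitions being discarded.

To prove (i), note that the image of a vertex or edge of $X$ is unchanged when $w$ is replaced by $T_X^\lambda(w)$. This gives the bound $D/M$. Now suppose that $\iota_w(e)=\iota_{w'}(e)$, and let $X,Y$ be the stars at the ends of $e$. Then $w-w'$ is a multiple of both $\eta_X$ and $\eta_Y$. These vectors are independent, since $\varphi_X(\eta_X)=0\ne\varphi_X(\eta_Y)$. Hence $w=w'$.

For (ii), a *word* is a sequence $(X_1,\lambda_1),\dots,(X_j,\lambda_j)$ with $\lambda_i\in\Omega\setminus\{0\}$. It acts on $F^{10}$ by applying the maps (11) in order. It is *reduced* if between any two occurrences of a piece there is a piece that does not touch it.

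We claim that a given nonempty reduced word fixes a given $w$ with probability at most

$$j^2/(|F|-1). \tag{12}$$

Let $\xi_1,\dots,\xi_j$ be independent and uniform in $F\setminus\{0\}$. Put $w_0=w$ and $w_i=w_{i-1}+\lambda_i\xi_i\eta_{X_i}$. If the random functions are revealed only as needed, we may take this to be the true trajectory until some $f_X$ is evaluated twice at one argument. A repetition at steps $i<i'$ requires $X_i=X_{i'}=X$ and

$$\sum_{i\le r<i'}\lambda_r\,\xi_r\,\mu(X,X_r)=0.$$

Since the word is reduced, this is a nontrivial linear equation in the $\xi_r$. It holds with probability at most $1/(|F|-1)$. The same bound applies to the equation $w_j=w$. Adding these probabilities proves (12).

Now fix $(e,w)$. For each walk of length at most $g$ from $e^-$ in $G_0$, list the pieces containing its first vertex, then those containing its second, and so on, using a fixed order at each vertex. The list has at most $2g+2$ entries. Call a word *local* if its sequence of pieces is a subsequence of such a list.

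There are at most $(g+1)(4\Delta)^gM^{2g+2}$ local words. By (9) and (12), with probability at least $1-10^{-4}$ no nonempty reduced local word fixes $w$. We show that $(e,w)$ is then faithful.

Take a walk in $G_1$ as in (ii). An *itinerary* is a sequence of states $(z,w')$ leading from $(e^-,w)$ to $(e^+,w)$, with $z$ always within distance $g+2$ of $e^-$. It proceeds by two kinds of move.

* A *step* moves $z$ along an edge of $G_0$ and keeps $w'$. A main edge $e'$ is permitted only if $\iota_{w'}(e')$ lies on the given walk.
* A *jump* keeps $z$ and applies to $w'$ a map $T_X^\lambda$ with $z\in X$ and $\lambda\ne0$.

The given walk yields an itinerary whose jumps form a local word. Indeed, each of its edges lies in some copy. Two copies that agree at a vertex differ by at most one jump for each piece containing that vertex, and these jumps commute.

Among the itineraries with local words, choose one with the fewest jumps. Its word fixes $w$. If the word is nonempty, it is therefore not reduced. There are then two successive occurrences $(X,\lambda)$ and $(X,\lambda')$ of one piece such that all intervening pieces $Y_1,\dots,Y_r$ touch $X$.

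Replace the part of the itinerary from the first of these jumps through the second as follows. Omit the first jump. For $i=1,\dots,r$, walk inside $X$ to a vertex of $X\cap Y_i$ and perform the jump belonging to $Y_i$. Then walk inside $X$ to the vertex of the second jump, and apply $T_X^{\lambda+\lambda'}$ unless $\lambda+\lambda'=0$.

The maps of $X$ commute with those of every $Y_i$, so the new part ends in the same state as the old. Its steps use only auxiliary edges. They stay within distance $g+2$ of $e^-$, because $X$ contains a vertex within distance $g$. The new word is local and shorter, which is a contradiction.

The chosen itinerary therefore has no jumps. It remains in the copy $w$ throughout, and its steps form the required walk. ∎

## COMPLETION OF THE REDUCTION

**Proof of Theorem 2.** Put $s=WD$ and $t=4k+3$. By (8) and Lemma 3, the vertices and auxiliary edges of $G_1$ together number at most $s$, and $G_1$ has $Qs$ main edges. By (4) and (9), $s\le(|U|\ell^g)^{O(1)}$. We may therefore choose $C$ so that (3) implies $N\ge2s$.

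Take $m=\lfloor N/(2s)\rfloor$ disjoint copies of $G_1$, so that

$$2ms\le N\le4ms. \tag{13}$$

Add isolated vertices until there are $N$ vertices. Connect the components by fewer than $N$ new edges, creating no new cycle, and call the result $G$. The new edges are bridges, so they lie on no simple path between the ends of an old edge.

Suppose that the system has value 1. Keep all auxiliary edges, all new edges, and all images of the set $B$ of Lemma 1. There are at most $2ms+N\le2N$ of these. Every main edge is spanned within $t$ by the rest of a polygon that it owns. We have obtained a $t$-spanner.

Suppose that the value is at most $\ell^{-5q}$. By Lemmas 1–3 and Markov's inequality, the following hold together with probability at least $0.97$:

* the second conclusion of Lemma 1 holds;
* at most one per cent of the elements are not clean;
* at most one per cent of the pairs $(e,w)$ are not faithful.

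Let $H_1\subseteq G_1$ have at most $\ell s/100$ edges, and put

$$B_w=\{e\in E:\iota_w(e)\in H_1\}.$$

The images of the main edges are distinct, so $|B_w|>\ell W$ for at most one per cent of the $w$. For every other $w$, Lemma 1 gives a closed set $P_w\supseteq B_w$ with at most $|E|/100$ elements.

For such a $w$, suppose that $H_1$ spans $\iota_w(e)$ within $g$, that $e$ is clean, and that $(e,w)$ is faithful. Lemmas 3 and 2 then give $e\in P_w$. Adding the four exceptional fractions, we find that $H_1$ spans within $g$ at most four per cent of the main edges of $G_1$.

Finally, let $H\subseteq G$ have at most $\ell N/4000$ edges. By (13), at most one tenth of the copies of $G_1$ contain more than $\ell s/100$ edges of $H$. Hence $H$ spans within $g$ at most fourteen per cent of the $Qms$ main edges. There are at most $5ms$ other edges. Since $0.86\,Q/(Q+5)>1/2$, the proof is complete. ∎

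## THE TRANSSHIPMENT PROBLEM WITH EQUAL CHARGES

We can now say what takes the place of the equal-charge theorem of [Ref. 1] for transshipment. Part (i) below is the familiar consequence of [Ref. 3]. Parts (ii) and (iii) show that it is best possible up to constants, under the stated conditions.

**Theorem 3.** *Consider transshipment problems satisfying (1).*

(i) *For every integer $j\ge1$, one can find in polynomial time a plan $x$ such that, for every plan $y$,*

$$\nu(x)\le4N^{1/j}\,\nu(y),\qquad S(x)\le(2j-1)\,S(y).$$

(ii) *Take $t,c,g$ and the complexity assumption from either part of Theorem 1. Suppose that we are given budgets $\nu_0,S_0$ that some plan is known to meet. No polynomial-time algorithm can always find a plan with*

$$\nu(x)\le\tfrac14N^{c/g}\,\nu_0,\qquad S(x)\le\frac g{3t}\,S_0. \tag{14}$$

(iii) *Unless NP has randomized quasi-polynomial algorithms, the best polynomial-time approximation ratio for the total cost (2) is $\Theta(\log N/\log\log N)$.*

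**Proof.** (i) Open both directions of every edge of a greedy $(2j-1)$-spanner for the lengths $\alpha_{ij}$, and ship along shortest paths. This opens at most $4N^{1+1/j}$ routes. Every plan opens at least $N$ routes, since each city has cargo to send. Every plan also pays at least the shortest-path distance for each unit of cargo. Both inequalities follow.

(ii) Let $G$ be a graph as in Theorem 1, with $|G|$ edges. For adjacent cities put $\alpha_{ij}=1$ and $b_{ij}=N^3$. For all other pairs put $\alpha_{ij}=g+1$ and $b_{ij}=1$. Let

$$\nu_0=4N,\qquad S_0=3t|G|N^3.$$

In case (A), opening both directions of the spanner gives $\nu\le\nu_0$ and $S\le2t|G|N^3+N^3\le S_0$.

In case (B), consider a plan with $\nu\le N^{1+c/g}$. Let $H$ consist of the edges of $G$ that it opens in either direction. For at least half the edges of $G$, every open path between their ends has length greater than $g$, since it either lies in $H$ or uses a route of length $g+1$. Decomposing the shipments into paths and cycles gives

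$$S>g|G|N^3=gS_0/(3t).$$

Thus no plan satisfies (14), and an algorithm as in (ii) would distinguish (A) from (B).

(iii) For the upper bound, take $j=\lceil2\log N/\log\log N\rceil$ in (i). For the lower bound, use the instances of (ii) with $g=\lfloor c\log N/\log\log N\rfloor$ and $\beta=S_0/\nu_0$. Then $N^{c/g}\ge\log N$. The optimum is at most $2S_0$ in case (A), and at least $S_0\min\{\tfrac14\log N,\ g/(3t)\}$ in case (B). ∎

## RELATION TO OTHER NETWORK PROBLEMS

In the hop-constrained Steiner forest problem, given pairs of vertices must be joined, at least cost, by paths with a bounded number of edges. Algorithms are known that exceed both the cost and the hop bound by polylogarithmic factors [Ref. 15 and 16]. A recent rounding theorem loses only $O(\log N)$ in cost and in path length [Ref. 17]. Chekuri and Jain noted that little was known about hardness once the hop bound is relaxed [Ref. 16].

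Theorem 1 applies to this problem, with unit costs, hop bound $t$, and the edges of $G$ as the pairs. Under the assumption of its first part, a polylogarithmic loss in cost forces a loss of $\Omega(\log N/\log\log N)$ in hops. A constant loss in cost forces a loss of $\Omega(\log N)$ in hops.

If the routes of length $g+1$ are deleted, the instances of Theorem 3(iii) become instances of uniform buy-at-bulk design. The resulting bound may be compared with the bound $(\log N)^{1/4-\varepsilon}$ of [Ref. 12]. It uses only one point of the trade-off in Theorem 1.

Our reductions are randomized, and we have not sought the best values of $t$ and $c$. For stretch below every fixed power of $\log N$ we do not reach the factor $N^{\Omega(1/g)}$. There Theorem 1 gives only $2^{(\log N)^{1-\varepsilon}}$, for every $\varepsilon>0$ and every stretch at least $t$. By Theorem 2, the sliding scale conjecture of [Ref. 18] would give $N^{\Omega(1/g)}$ for all sufficiently large constant $g$ as well.

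Finally, the algorithm of [Ref. 5] rules out $t=2$ in Theorem 1, under the same complexity assumptions. We do not know whether one can take $t=3$.

## REFERENCES

1. W. M. Hirsch and G. B. Dantzig, The Fixed Charge Problem, The RAND Corporation, December 1954.
2. D. Peleg and A. A. Schäffer, Graph Spanners, Journal of Graph Theory, Vol. 13, 1989.
3. I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, On Sparse Spanners of Weighted Graphs, Discrete and Computational Geometry, Vol. 9, 1993.
4. Y. Mansour and D. Peleg, An Approximation Algorithm for Minimum-Cost Network Design, Technical Report, Weizmann Institute of Science, 1994.
5. G. Kortsarz and D. Peleg, Generating Sparse 2-Spanners, Journal of Algorithms, Vol. 17, 1994.
6. G. Kortsarz, On the Hardness of Approximating Spanners, Algorithmica, Vol. 30, 2001.
7. M. Elkin and D. Peleg, The Hardness of Approximating Spanner Problems, Theory of Computing Systems, Vol. 41, 2007.
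8. M. Dinitz, G. Kortsarz, and R. Raz, Label Cover Instances with Large Girth and the Hardness of Approximating Basic k-Spanner, ACM Transactions on Algorithms, Vol. 12, 2016.
9. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof Verification and the Hardness of Approximation Problems, Journal of the ACM, Vol. 45, 1998.
10. R. Raz, A Parallel Repetition Theorem, SIAM Journal on Computing, Vol. 27, 1998.
11. I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, PCP Characterizations of NP: Toward a Polynomially-Small Error-Probability, Computational Complexity, Vol. 20, 2011.
12. M. Andrews, Hardness of Buy-at-Bulk Network Design, Proceedings of the 45th IEEE Symposium on Foundations of Computer Science, 2004.
13. E. R. Green, Graph Products of Groups, Ph.D. Thesis, University of Leeds, 1990.
14. S. P. Humphries, On Representations of Artin Groups and the Tits Conjecture, Journal of Algebra, Vol. 169, 1994.
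15. B. Haeupler, D. E. Hershkowitz, and G. Zuzic, Tree Embeddings for Hop-Constrained Network Design, arXiv:2011.06112, 2020.
16. C. Chekuri and R. Jain, Approximation Algorithms for Hop Constrained and Buy-at-Bulk Network Design via Hop Constrained Oblivious Routing, arXiv:2404.16725, 2024.
17. I. Gholami and M. Hajiaghayi, Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap, arXiv:2611.06894, 2026.
18. M. Bellare, S. Goldwasser, C. Lund, and A. Russell, Efficient Probabilistically Checkable Proofs and Applications to Approximation, Proceedings of the 25th ACM Symposium on Theory of Computing, 1993.
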